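\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Chol}{\operatorname{Chol}}
\newcommand{\MSE}{\mathrm{MSE}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Sum of Squares Dulls Occam's Razor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperparameters are often learned by maximizing the \emph{evidence lower bound} (ELBO) in place of the \emph{evidence}. For Bayesian linear regression, Harvey, Pleiss, and Hughes showed that doing so biases the signal-to-noise ratio (SNR). The bias is downward if the Gaussian approximate posterior has a diagonal or low-rank plus diagonal covariance, and upward if it has a low-rank covariance. In this paper, we give a shorter proof that never solves for the optimal covariance. In the first two cases, the first-order conditions turn the excess predictive variance on the training set into a squared norm, which gives the inequality and its equality case together. In the third case, they confine the covariance error to a single block. The proof also covers the whole low-rank plus diagonal family, of which the original argument treats a proper subfamily.
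\end{abstract}

\section{INTRODUCTION}

Maximizing the evidence selects hyperparameters that balance fit against complexity \citep{mackay1992}. Variational inference (VI) replaces the evidence with the ELBO. The slack in this bound varies with the hyperparameters, so the replacement can bias their estimates \citep{turner2011}.

\citet{harvey2026} determined the direction of this bias for Bayesian linear regression. Compared with an exact update, a variational update lowers the SNR when the approximate covariance is diagonal or low-rank plus diagonal (LRD), and raises it when the covariance is low-rank (LR). The core of their result compares approximate and exact predictive variances on the training set. The diagonal case of that comparison is due to \citet{odgers2026}.

Both papers first compute the optimal covariance and then compare it with the exact one through eigenvalues. \citet{odgers2026} use harmonic means. \citet{harvey2026} use the Schur--Horn theorem and Karamata's inequality. They then reach the LRD case through a special parameterization, the chain rule for the KL divergence, and a block reduction to the diagonal case.

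In this paper, we use only the fact that the gradient of the ELBO vanishes at the optimum. After a short argument relating the SNR to training error (Sec.~\ref{sec:fit}), we prove the diagonal and LRD cases with one trace identity (Sec.~\ref{sec:under}). The LR case follows from the same gradient (Sec.~\ref{sec:over}). Besides matrix algebra, the main proof needs only the derivative of $\log\det$.

\section{BACKGROUND}
\label{sec:background}

We work in the setting of \citet{harvey2026}, with a nonzero design matrix $\Phi\in\mathbb{R}^{N\times R}$ and targets $y\in\mathbb{R}^N$.

\paragraph{Model.}
The prior is $w\sim\mathcal{N}(0,I_R)$ and the likelihood is $y\mid w\sim\mathcal{N}(\sigma_f\Phi w,\sigma_n^2I_N)$, with hyperparameters $\sigma=\{\sigma_f,\sigma_n\}$. Write
\begin{align}
G=\Phi^\top\Phi,\qquad \rho=\sigma_f^2/\sigma_n^2,\qquad \Lambda=I_R+\rho G,\qquad \Sigma=\Lambda^{-1}.
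\end{align}
The exact posterior has covariance $\Sigma$ and mean $m(\sigma)=(\sigma_f/\sigma_n^2)\,\Sigma\Phi^\top y$.

\paragraph{Evidence Lower Bound.}
For $q(w)=\mathcal{N}(w\mid m,S)$ with $S\succ0$, the ELBO $J$ satisfies
\begin{align}
-2J&=N\log(2\pi\sigma_n^2)+\sigma_n^{-2}\|y-\sigma_f\Phi m\|_2^2+\|m\|_2^2-R+F(S),\label{eq:elbo}\\
F(S)&=\tr(\Lambda S)-\log\det S.
\end{align}
Updating $S$ therefore means minimizing $F$ over the chosen family. In the unconstrained or full-rank (FR) case, the unique minimizer is $\Sigma$.

\paragraph{Variational EM.}
Let $T(S)=\tr(GS)$ be the (scale-free) \emph{training set predictive variance}. Minimizing Eq.~\eqref{eq:elbo} in one variable at a time gives $m\leftarrow m(\sigma)$ and
\begin{align}
\sigma_n^2\leftarrow\frac{\|y-\sigma_f\Phi m\|_2^2+\sigma_f^2\,T(S)}{N},
\qquad
\sigma_f\leftarrow\frac{y^\top\Phi m}{\|\Phi m\|_2^2+T(S)}.
\label{eq:updates}
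\end{align}
We always start from hyperparameters with $\rho>0$. A \emph{sweep} updates $S$, $m$, $\sigma_n^2$, $\sigma_f$, and $m$, in that order. Hats mark updated values under a restricted family, and stars mark those under FR from the same starting point.

\paragraph{Covariance Families.}
Each restricted family consists of matrices
\begin{align}
S=VV^\top+D\succ0,
\end{align}
where $V\in\mathbb{R}^{R\times k}$ is free and $D\succeq0$ is diagonal.
\begin{itemize}
\item \emph{Diagonal:} $k=0$ and $D$ is free.
\item \emph{LRD:} a prescribed set of diagonal entries of $D$, possibly empty, is held at zero. The others are free.
\item \emph{LR:} $D=\diag(0_k,\epsilon1_{R-k})$ for a fixed $\epsilon>0$.
\end{itemize}
\citet{harvey2026} hold the first $k$ diagonal entries of $D$ at zero, after a permutation, and write $V=[L;CL]$ with $L$ lower triangular. Given those zeros, this form of $V$ yields the same covariances as a free $V=[V_1;V_2]$. Indeed, $S_{11}=V_1V_1^\top\succ0$, so we may take $L=\Chol(V_1V_1^\top)$ and $C=V_2V_1^{-1}$. Their families are thus among ours.

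\paragraph{First-Order Condition.}
Suppose that $S$ maximizes the ELBO over one of these families.\footnote{A maximizer exists. Since $F(S)\ge\tr S-\log\det S$, the sublevel sets of $F$ are compact subsets of the positive definite cone. The identity $\tr S=\|V\|_F^2+\tr D$ then bounds $V$ and $D$.} Denote its error and the gradient of $F$ at $S$ by the symmetric matrices
\begin{align}
E=S-\Sigma,\qquad \Gamma=\Lambda-S^{-1}.
\end{align}
Since $\partial F/\partial V=2\Gamma V$ and $\Lambda E=\Lambda S-I_R=\Gamma S$, we have
\begin{align}
\Gamma V=0,\qquad\text{and hence}\qquad \Lambda E=\Gamma D.
\label{eq:foc}
\end{align}

\section{RELATING MODEL FIT TO THE SNR}
\label{sec:fit}

The SNR of the model is $\rho\tr(G)/N$, so comparing SNRs amounts to comparing values of $\rho$. The training set mean squared error is $\MSE(\sigma)=\frac1N\|y-\sigma_f\Phi m(\sigma)\|_2^2$. The next result is Thm.~1 of \citet{harvey2026}. We prove it with the standard exchange argument from penalty methods \citep{fiacco1968}.

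\begin{theorem}[Training error decreases with the SNR]
\label{thm:mse}
$\MSE(\sigma)$ is a nonincreasing function of $\rho\ge0$ alone. It is strictly decreasing if $\Phi^\top y\ne0$.
\end{theorem}

\noindent\textit{Proof.}
The vector $\beta=\sigma_fm(\sigma)$ solves $\beta=\rho\,\Phi^\top(y-\Phi\beta)$, so it is the unique minimizer of $\rho\|y-\Phi\beta\|_2^2+\|\beta\|_2^2$. Take $\rho_1<\rho_2$, with minimizers $\beta_i$ and errors $e_i=\|y-\Phi\beta_i\|_2^2$. Comparing each minimizer with the other gives
\begin{align}
\rho_1(e_1-e_2)\le\|\beta_2\|_2^2-\|\beta_1\|_2^2\le\rho_2(e_1-e_2),
\end{align}
so $e_1\ge e_2$. If $e_1=e_2$, both inequalities are equalities and uniqueness gives $\beta_1=\beta_2$. The equation for $\beta$ then holds at two values of $\rho$, which forces $\beta=0$ and $\Phi^\top y=0$.~$\blacksquare$

\section{UNDERESTIMATING THE SNR}
\label{sec:under}

Here, we treat the diagonal and LRD families together. This recovers Thms.~3 and~6 and Cors.~4, 7, and~8 of \citet{harvey2026}.

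\subsection{Diagonal and Low-Rank Plus Diagonal Covariance}

\begin{theorem}[The excess predictive variance is a squared norm]
\label{thm:square}
Given $\sigma$, let $S$ maximize the ELBO over the diagonal family or an LRD family. Then
\begin{align}
T(S)-T(\Sigma)=\frac1\rho\,\bigl\|\Lambda^{1/2}(S-\Sigma)\bigr\|_F^2\ge0.
\end{align}
The difference is zero exactly when $S=\Sigma$, that is, when $\Sigma$ belongs to the family.
\end{theorem}

\noindent\textit{Proof.}
Multiplying one entry $D_{rr}$ by a positive number keeps $S$ in the family. Differentiating $F$ along this rescaling gives $\Gamma_{rr}D_{rr}=0$ for every $r$. By Eq.~\eqref{eq:foc} and $V^\top\Gamma=0$,
\begin{align}
\Lambda E=\Gamma D\qquad\text{and}\qquad S\Lambda E=D\Gamma D,
\label{eq:zero}
\end{align}
so both matrices have zero diagonal. We may therefore replace one by the other inside a trace:
\begin{align}
\rho\tr(GE)=\tr(\Lambda E-E)=\tr(S\Lambda E-E)=\tr(E\Lambda E)=\bigl\|\Lambda^{1/2}E\bigr\|_F^2.
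\label{eq:chain}
\end{align}
The first step uses $\rho G=\Lambda-I_R$, and the third uses $S\Lambda-I_R=E\Lambda$.~$\blacksquare$

\begin{corollary}[Diagonal and LRD updates lower the SNR]
\label{cor:under}
From any $\sigma$ and $m$, update $S$ over the diagonal family or an LRD family, then update $\sigma_n^2$ and $\sigma_f$. Then
\begin{align}
\hat\sigma_n^2\ge(\sigma_n^*)^2,\qquad \hat\sigma_f^2\le(\sigma_f^*)^2,\qquad \hat\rho\le\rho^*.
\end{align}
If $\Sigma$ is outside the family, the first inequality is strict. If also $y^\top\Phi m\ne0$, all three are strict.
\end{corollary}

\noindent\textit{Proof.}
The family enters Eq.~\eqref{eq:updates} only through $T(S)>0$. The new $\sigma_n^2$ is strictly increasing in $T(S)$. The new $\sigma_f^2$ is strictly decreasing in $T(S)$ if $y^\top\Phi m\ne0$, and is zero otherwise. Apply Thm.~\ref{thm:square}.~$\blacksquare$

\subsection{Resulting Training Error}

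\begin{corollary}[Diagonal and LRD sweeps underfit]
\label{cor:underfit}
After one sweep with the diagonal family or an LRD family, $\MSE(\hat\sigma)\ge\MSE(\sigma^*)$. The inequality is strict if $\Phi^\top y\ne0$ and the starting $\Sigma$ is outside the family.
\end{corollary}

\noindent\textit{Proof.}
The first update of the mean gives the same $m=m(\sigma)$ for every family. It satisfies $y^\top\Phi m=(\sigma_f/\sigma_n^2)\,y^\top\Phi\Sigma\Phi^\top y$, which is nonzero when $\Phi^\top y\ne0$. Apply Cor.~\ref{cor:under} and then Thm.~\ref{thm:mse}.~$\blacksquare$

\section{OVERESTIMATING THE SNR}
\label{sec:over}

Now, we fix $D=\diag(0_k,\epsilon1_{R-k})$ and recover Thm.~10 and Cors.~11 and~12 of \citet{harvey2026}, with the same threshold on $\epsilon$.

\subsection{Low-Rank Covariance}

Since $k=R$ is the FR case, let $k<R$. Split matrices into blocks after the first $k$ coordinates, so that $\Phi=[\Phi_1\ \Phi_2]$ and $G_{22}=\Phi_2^\top\Phi_2$. For $A\succ0$, write $A_{2|1}=A_{22}-A_{21}A_{11}^{-1}A_{12}\succ0$.

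\begin{theorem}[LR VI loses predictive variance]
\label{thm:lr}
Given $\sigma$, let $S$ maximize the ELBO over the LR family. Then
\begin{align}
T(S)-T(\Sigma)=\epsilon\tr(G_{22})-\tr(G_{22}\Sigma_{2|1}).
\label{eq:lr}
\end{align}
If $\Phi_2=0$, this is zero for every $\epsilon$, and we set $\epsilon_0=\infty$. Otherwise it has the sign of $\epsilon-\epsilon_0$, where $\epsilon_0=\tr(G_{22}\Sigma_{2|1})/\tr(G_{22})>0$.
\end{theorem}

\noindent\textit{Proof.}
By Eq.~\eqref{eq:foc}, $E=\Sigma\Gamma D$. The first $k$ columns of $E$ thus vanish, and by symmetry so do its first $k$ rows. Hence $S$ and $\Sigma$ agree outside the lower right block, and $E_{22}=S_{2|1}-\Sigma_{2|1}$. Since $V_1$ is invertible, $S_{21}S_{11}^{-1}S_{12}=V_2V_2^\top$, so $S_{2|1}=\epsilon I_{R-k}$. Substituting into $\tr(GE)=\tr(G_{22}E_{22})$ gives Eq.~\eqref{eq:lr}.~$\blacksquare$

\subsection{Resulting SNR and Training Error}

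\begin{corollary}[LR updates raise the SNR and overfit]
\label{cor:over}
Given $\sigma$ and $m$, let $\epsilon\le\epsilon_0$. Update $S$ over the LR family, then update $\sigma_n^2$ and $\sigma_f$. Then
\begin{align}
\hat\sigma_n^2\le(\sigma_n^*)^2,\qquad \hat\sigma_f^2\ge(\sigma_f^*)^2,\qquad \hat\rho\ge\rho^*.
\end{align}
Likewise, one LR sweep from $\sigma$ gives $\MSE(\hat\sigma)\le\MSE(\sigma^*)$.

If $\Phi_2\ne0$ and $\epsilon<\epsilon_0$, the first inequality is strict, the next two are strict when $y^\top\Phi m\ne0$, and the MSE inequality is strict when $\Phi^\top y\ne0$.
\end{corollary}

\noindent\textit{Proof.}
By Thm.~\ref{thm:lr}, $T(S)\le T(\Sigma)$, strictly so if $\Phi_2\ne0$ and $\epsilon<\epsilon_0$. The proofs of Cors.~\ref{cor:under} and~\ref{cor:underfit} use only the sign of $T(S)-T(\Sigma)$, so they apply with the inequalities reversed.~$\blacksquare$

\section{DISCUSSION AND RELATED WORK}

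\paragraph{Which ideas come from earlier work?}
For diagonal VI, \citet{odgers2026} record the identity $\tr(\Lambda S)=R$, which says that the first matrix in Eq.~\eqref{eq:zero} has zero trace. It reduces the diagonal case to the known inequality $\tr S\le\tr\Sigma$ \citep[Thm.~3.1]{margossian2023}. We claim no novelty for that reduction. Combining the stationarity equations for $V$ and $D$ is a classical step in maximum likelihood factor analysis, which fits the same family under the opposite KL divergence \citep{anderson1956,joreskog1967}.

Our addition is the use of the second matrix in Eq.~\eqref{eq:zero} to complete the square. No separate variance inequality is then needed, the equality case comes with the identity, and the same lines apply at every rank.

\paragraph{Does holding $k$ entries of $D$ at zero lose generality?}
Yes. If $D=\diag(0_k,d)$, then $(S^{-1})_{22}=S_{2|1}^{-1}=\diag(d)^{-1}$. For $R=3$ and $k=1$, the matrix $S^{-1}$ therefore has a zero entry, however the coordinates are permuted. Now take $\Phi=I_3-\frac131_31_3^\top$ and $\rho=3$. Then $\Lambda=4I_3-1_31_3^\top$ has no zero entry, yet $\Sigma=\frac14(I_3+1_31_3^\top)$ is rank one plus diagonal. The parameterization of \citet{harvey2026} thus omits part of the usual factor covariance family \citep{ong2018}. Thm.~\ref{thm:square} covers both families. Its identity also holds at local optima and saddle points, since the proof uses only first derivatives.

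\paragraph{Are the conditions for strictness needed?}
Yes, although the corollaries of \citet{harvey2026} leave them implicit. If $y^\top\Phi m=0$, every family updates $\sigma_f$ to zero. If $\Phi^\top y=0$, every fitted mean is zero. If $\Phi_2=0$ or $\epsilon=\epsilon_0$, Eq.~\eqref{eq:lr} shows that the LR and FR updates of $\sigma$ coincide.

\section{EMPIRICAL BAYES AND OTHER PRIORS}

We now allow a prior $\mathcal{N}(0,P^{-1})$. The covariance update still minimizes $F$, with $\Lambda=P+\rho G$. For the diagonal and LRD families, the two matrices in Eq.~\eqref{eq:zero} still have zero diagonal, because that step did not use the form of $\Lambda$.

\paragraph{Is a learned prior variance also underestimated?}
Yes. Since $-E=E\Lambda E-S\Lambda E$, we have
\begin{align}
\Sigma_{rr}-S_{rr}=(E\Lambda E)_{rr}\ge0\qquad\text{for every }r.
\label{eq:marginal}
\end{align}
Thus $\tr S\le\tr\Sigma$, strictly unless $S=\Sigma$. For $P=I_R/\tau$, the update is $\tau\leftarrow(\tr S+\|m\|_2^2)/R$, so $\hat\tau\le\tau^*$. This recovers App.~E of \citet{harvey2026} and extends it to LRD covariances.

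\paragraph{Does the SNR bias keep its direction for every prior?}
It does for every diagonal $P$, since Eq.~\eqref{eq:marginal} gives
\begin{align}
\rho\tr(GE)=\tr(\Lambda E)-\tr(PE)=\sum_{r=1}^R P_{rr}\,(E\Lambda E)_{rr}\ge0.
\end{align}
The extension to general priors conjectured by \citet{harvey2026} fails, however. Take $\Phi=I_2$, $\rho=1$, and $P=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. Diagonal VI gives $S=I_2/3$, so $T(S)=2/3<3/4=T(\Sigma)$. By Eq.~\eqref{eq:updates}, it then overestimates the SNR whenever $y^\top\Phi m\ne0$.

\section{CONCLUSION}

We derived both directions of the ELBO's SNR bias from the equation $\Lambda E=\Gamma D$. When $D$ is learned, the excess predictive variance is a sum of squares and the SNR falls below its exact update. When $D$ is a small fixed jitter, the variance of one conditional block is lost and the SNR rises above it.

\paragraph{Limitations.}
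(1) As in the original theorem, we compare single updates or sweeps from a common starting point, not the limits of the iterations. (2) The argument relies on the exact posterior being Gaussian.

\end{document}
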